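\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem*{thm}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title[]{No fixed sequence of projections solves\\ linear systems at the universal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A \in \mathbb{R}^{n\times n}$ be invertible and $b = Ax$. Steinerberger showed that some sequence of at most $2\log(1/\varepsilon)\, n/\varepsilon^2$ projections onto the hyperplanes of the system maps the origin to a vector $y$ with $\|Ay-b\| \leq \varepsilon \|A\| \|x\|$. This bound on the length does not depend on $A$. We ask whether the sequence itself can be independent of $A$, and prove that it cannot: a sequence of row indices that works for all systems has length
$$ k \geq c\, (\log n)^{1/3}\, \frac{n}{\varepsilon^2}$$
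for all large $n$ and all $\varepsilon < c$. An unbounded factor remains necessary if the rows have unit length and the residual is only compared to $\|A\|_F$; in that setting a factor $\log n$ is sufficient. The proof uses a Ramsey-type argument to find, inside an arbitrary sequence, groups of projections that move the error around with almost no loss.
\end{abstract}

\maketitle

\section{Introduction and Main Result}

\subsection{Setup.} Let $A$ be a matrix with nonzero rows $a_1, \dots, a_n$ and let $Ax = b$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The Kaczmarz method \cite{kac} picks indices $i_1, i_2, \dots$ and obtains $x_t$ by projecting $x_{t-1}$ onto the hyperplane of equation $i_t$. We call the indices \emph{letters} and $w = i_1 \dots i_k$ a \emph{word}. The error satisfies
$$ x_k - x = Q_w (x_0 - x), \qquad Q_w = P_{i_k} \cdots P_{i_1}, \qquad P_i = I - \frac{a_i a_i^T}{\|a_i\|^2}.$$
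Starting from $x_0=0$, the largest value of $\|Ax_k - b\|/\|x\|$ over all right-hand sides is therefore $\|AQ_w\|$.

\subsection{Universal Words.} Steinerberger \cite{stein} proved that for every invertible $A \in \mathbb{R}^{n \times n}$ and every $b$ there is a word of length at most $2\log(1/\varepsilon)\, n/\varepsilon^2$ with $\|Ax_k - b\| \leq \varepsilon \|A\|\|x\|$. The rate is universal, while the word may depend on the system. Is there a single word, written down knowing only $n$ and $\varepsilon$, that achieves this rate for all systems? The answer is no.

\begin{theorem}[Main Result] There are constants $c, n_0 > 0$ such that for every $n \geq n_0$ and every word $w$ of length $k \geq 1$ in $n$ letters there is an invertible $A \in \mathbb{R}^{n \times n}$ with rows of unit length and
$$ \|A Q_w\| \geq c\, \min\left\{1, \sqrt{\frac{n\, (\log n)^{1/3}}{k}}\right\} \|A\|.$$
\end{theorem}

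\textbf{Remarks.}
\begin{enumerate}
\item Let $K(n,\varepsilon)$ be the length of the shortest word with $\|AQ_w\| \leq \varepsilon \|A\|$ for all invertible $A \in \mathbb{R}^{n\times n}$. Theorem 1 says that
$$K(n, \varepsilon) \geq c^2 (\log n)^{1/3}\, n/\varepsilon^2 \qquad \mbox{for all}~ 0<\varepsilon < c.$$
For fixed $\varepsilon<c$ and large $n$ this exceeds the bound in \cite{stein}.
\item Nothing is assumed about $w$. It need not be periodic or consist of sweeps, and it may use some rows much more often than others. The factor $(\log n)^{1/3}$ persists however long the word is.
\item A uniformly random word does not look at $A$ either, and for each fixed system it needs only $3n/\varepsilon^2$ steps in mean square \cite{dd}. Theorem 1 shows that this cannot be derandomized at the cost of a constant factor.
\item The obstruction is not a lack of information. The Landweber iteration $y \mapsto y + A^T(b-Ay)/\|A\|^2$ reads the rows in a fixed order and reaches the same accuracy after reading $O(n/\varepsilon^2)$ rows.
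\end{enumerate}

The main theorem of \cite{stein} is phrased in terms of $\|A\|_F$, which suggests a weaker requirement. Let $K_F(n, \varepsilon)$ be the length of the shortest word with $\|AQ_w\| \leq \varepsilon \|A\|_F$ for all invertible $A \in \mathbb{R}^{n \times n}$ with rows of unit length. Since $\|A\|_F^2 = n$, this only asks that the equations be nearly satisfied \emph{on average}. A word that depends on the system achieves it with a length independent of $n$. For a fixed word one might expect that $O(1/\varepsilon^2)$ visits to each row are enough. This fails as well.

\begin{theorem} There are constants $c, n_0 > 0$ such that for every $n \geq n_0$ and every word $w$ of length $k\geq 1$ in $n$ letters there is an invertible $A \in \mathbb{R}^{n \times n}$ with rows of unit length and
$$ \|A Q_w\| \geq c\, \min\left\{1, \sqrt{\frac{n}{k} \cdot \frac{\log \log n}{\log\log\log n}}\right\} \|A\|_F.$$
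\end{theorem}

The slow growth of these factors is not only a defect of the proofs. The factor in Theorem 1 cannot be replaced by a power of $n$, and the factor in Theorem 2 cannot be replaced by anything growing faster than $\log n$.

\begin{theorem} There is a constant $C$ such that for all $n \geq 2$ and $\varepsilon>0$
$$ K_F(n,\varepsilon) \leq C \log n \cdot \frac{n}{\varepsilon^2} \qquad \mbox{and} \qquad K(n,\varepsilon) \leq C\, 2^{\sqrt{2\log_2 n}} \log n \cdot \frac{n}{\varepsilon^2}.$$
\end{theorem}

\subsection{An Example.} We first note that the lower bounds may be proved with $n$ unit rows in a space of any dimension. The numbers $\|A\|$, $\|A\|_F$ and $\|AQ_w\|$ depend only on the Gram matrix of the rows, so the rows can be moved isometrically into $\mathbb{R}^n$. A small perturbation then makes $A$ invertible, keeps the rows of unit length, and changes these numbers arbitrarily little.

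Now take the cyclic word $12\dots n\,12 \dots n \dots$ and the classical example
$$a_i = (\cos(i\pi/n), \sin(i\pi/n)) \in \mathbb{R}^2.$$
Then $A^TA = (n/2) I$, and each projection after the first turns the error by $\pi/n$ and multiplies its length by $\cos(\pi/n)$. Thus
$$ \|AQ_w\| = \cos^{k-1}(\pi/n)\, \|A\|,$$
and on the order of $n^2$ steps are needed to gain a constant factor. The example is fragile: one sweep through the same rows in a random order will typically remove almost all of the error. To prove Theorem 1 we need a version of it that survives whatever the word does.

\section{The Geometry of Fixed Words}

\subsection{Earlier work.} Strohmer \& Vershynin \cite{sv} showed that a random order converges at a rate governed by $\sigma_{\min}/\|A\|_F$. The condition-free behavior suggested in \cite{stein} was recently confirmed.

\begin{thm}[Derezi\'nski \& Dong, \cite{dd}] Let $A \in \mathbb{R}^{n\times n}$ be invertible and $x_0 = 0$. If the letters are independent and uniformly distributed, then
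$$ \mathbb{E}\, \|Ax_k - b\|^2 \leq \frac{3n}{k} \|A\|^2 \|x\|^2.$$
If they are drawn with probabilities $\|a_i\|^2/\|A\|_F^2$, the bound is $3\|A\|_F^2 \|x\|^2/k$.
\end{thm}

The lower bounds for deterministic orders that we know of concern particular words. Sun \& Ye \cite{sy} showed that the linear rate of the cyclic order can be worse than that of the random order by a factor of order $n^2$, and Xiao, Xiao \& Sun \cite{xxs} proved the same for symmetric sweeps. We refer to Yu \& Diakonikolas \cite{yd} for tight bounds in the cyclic case and to Oswald \& Zhou \cite{oz} for good orders that depend on the matrix. Sun \& Ye also raised the question of lower bounds for all deterministic orders. Theorems 1 and 2 are bounds of this kind, though for the condition-free rate rather than the linear one.

The closest results come from continual learning, where $\|Ax_k - b\|^2/n$ is the average loss on $n$ tasks. For the cyclic order and projections onto arbitrary subspaces, its worst case is at least of order $n^2/k$ by Evron et al.\ \cite{evron} and at most of order $n^3/k$ by Swartworth et al.\ \cite{swart}. In this language Theorem 2 says that no fixed schedule achieves $O(n/k)$, even for tasks of rank one.

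\subsection{Slow rotations.} Many projections onto nearby lines act almost like a rotation. This familiar effect is behind the example above, the lower bound in \cite{evron} and the divergent products of Kopeck\'a \& M\"uller \cite{km}. In those constructions the order is either simple or chosen together with the subspaces. Here it is given and arbitrary.

We use slow rotations to carry the error from one coordinate axis to another. This is easy if a group of letters always appears in the same order. If two orders disagree, we use the disagreement to send the error along two different routes with the same endpoints (see Fig.~1). Each such step separates some orders from the others, so the process ends. A group of letters then acts like an exchange of two coordinates, whichever of the given orders it appears in.

\begin{figure}[h!]
\begin{tikzpicture}[scale=1]
\node (a) at (0,0) {$u$};
\node (b) at (2.2,0.9) {$u_+$};
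\node (c) at (2.2,-0.9) {$u_-$};
\node (d) at (4.4,0) {$u'$};
\draw[thick,->] (a) -- node[above] {$X$} (b);
\draw[thick,->] (b) -- node[above] {$Y$} (d);
\draw[thick,->] (a) -- node[below] {$Y$} (c);
\draw[thick,->] (c) -- node[below] {$X$} (d);
\end{tikzpicture}
\caption{Orders with $X$ before $Y$ use the upper route and orders with $Y$ before $X$ the lower one. Edges with the same label share no coordinate.}
\end{figure}

\subsection{Hidden letters.} We now state the estimate behind both lower bounds. Fix an integer $T \geq 4$ and a word $w$ of length $k$. A letter is \emph{rare} if it occurs at most $10k/n$ times in $w$; at least $9n/10$ letters are rare. Delete all other letters from $w$, then replace each run of equal letters by a single one, and call the result $w'$. There are two cases.
\begin{itemize}
\item[(a)] No letter occurs $T$ times in $w'$. We set $v = w'$ and call no letter special.
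\item[(b)] Otherwise, let $v$ be the shortest suffix of $w'$ in which some letter $\alpha$ occurs $T$ times. It begins with $\alpha$. Let $B$ be the set of letters that immediately follow the first $T-1$ occurrences of $\alpha$ in $v$. Then $\alpha \notin B$, and we call the letters in $\{\alpha\} \cup B$ \emph{special}.
\end{itemize}
The places in $v$ are called \emph{times}. In both cases every letter occurs at most $T$ times in $v$. There are at most $T$ special letters, and they occur at a set of at most $T^2$ \emph{special times}.

The \emph{span} of a letter in an interval of times reaches from its first to its last occurrence in that interval. A \emph{frame} consists of disjoint nonempty sets $Z_1, \dots, Z_p$ of rare, nonspecial letters, called \emph{groups}, together with intervals of times for each group, called its \emph{passes}, such that
\begin{enumerate}
\item all passes are pairwise disjoint and contain no special time,
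\item every occurrence in $v$ of a letter of $Z_j$ lies in a pass of $Z_j$, and
\item in every pass of $Z_j$ all letters of $Z_j$ occur, with pairwise disjoint spans.
\end{enumerate}
Each group has at most $T$ passes, and each of its passes orders it linearly. A time $t$ outside the passes has a \emph{position} $\xi(t) \in \mathbb{F}_2^p$, whose $j$-th entry is the parity of the number of passes of $Z_j$ after $t$. Let $W \subseteq \mathbb{F}_2^p$ be the subspace generated by the positions of the special times. A rare, nonspecial letter outside the groups is \emph{hidden} if each of its occurrences in $v$ is at a time $t$ outside the passes with $\xi(t) \notin W$.

\begin{proposition} Suppose that $v$ has a frame with $p$ groups, each with at least $(16^T p)^T$ letters, and let $\mathcal{H}$ be a set of hidden letters. Then there is a matrix $A$ with $n$ rows of unit length such that
$$ \|AQ_w\|^2 \geq 10^{-4}\, |\mathcal{H}| \min\left\{1, \frac{nT}{k}\right\} \qquad \mbox{and} \qquad \|A\|^2 \leq |\mathcal{H}| + T + \sum_{j=1}^p |Z_j|.$$
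\end{proposition}

All hidden letters will stand for the same equation. The error violates this equation at the end, but is elsewhere whenever the equation is visited. Theorem 1 needs about as many hidden letters as there are letters in the groups. Theorem 2 needs a positive proportion of all letters to be hidden.

\subsection{Comparison.} The words in Theorem 3 are nested palindromes. They iterate the symmetric Kaczmarz sweep \cite{be} in a pattern reminiscent of Bennett's reversible simulation \cite{bennett}. Their analysis shows what the lower bounds have to overcome: a palindrome cannot move the error far without shortening it. Our upper and lower bounds do not match.
\begin{quote}
\textbf{Open Problem.} How fast do $\varepsilon^2 K(n,\varepsilon)/n$ and $\varepsilon^2 K_F(n,\varepsilon)/n$ grow with $n$? Is the first bounded by a power of $\log n$?
\end{quote}

\section{Proofs}

\subsection{Two lemmas on orders.} The first is the one-dimensional case of the same-type lemma of B\'ar\'any \& Valtr \cite{bv}. Disjoint sets are \emph{separated} in a linear order if, of any two of them, one entirely precedes the other.

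\begin{lemma} Given $s$ linear orders and $p$ disjoint sets of size $p^s q$, there are subsets of size $q$, one in each set, that are separated in all $s$ orders.
\end{lemma}
\begin{proof} By iteration it suffices to take $s=1$. Scan the order until one set has contributed $q$ elements, and keep these. Each other set has at least $(p-1)q$ elements left, and we continue with those.
\end{proof}

A letter \emph{straddles} a cut of an interval into two pieces if it occurs in both pieces.

\begin{lemma} Let $Z$ be a set of at least $3N$ letters, all of which occur in each of $s \leq T$ intervals. If every cut of each interval is straddled by at most $|Z|/(3TN)$ letters of $Z$, then $Z$ contains $N$ letters whose spans are pairwise disjoint in each interval.
\end{lemma}
\begin{proof} Join two letters if their spans meet in one of the intervals. If two spans meet, the one that starts earlier straddles the cut just before the start of the other. The graph thus has at most $|Z|^2/(3N)$ edges and average degree $d \leq 2|Z|/(3N)$. By Tur\'an's theorem it has an independent set of size at least $|Z|/(d+1) \geq N$.
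\end{proof}

\subsection{Transport.} We index coordinates by an arbitrary finite set and only use rows of the form
\begin{equation} \label{rows}
 \sin \phi \cdot e_u - \cos\phi \cdot e_{u'}, \qquad u \neq u', \quad 0 \leq \phi \leq \pi/2.
\end{equation}
These include the vectors $e_u$. The corresponding projections have nonnegative entries. Hence any two products $Q, Q'$ of them have entries in $[0,1]$ and satisfy
\begin{equation} \label{path}
 (Q'Q)_{u'' u} \geq Q'_{u'' u'} Q_{u' u}.
\end{equation}
To make a letter \emph{idle} means to give it the row $e_u$ for a coordinate $u$ used by no other letter. Idle letters do not affect the other coordinates.

\begin{lemma} Let $L \geq 1$ be an integer, $\Lambda = T 2^{T+1}(L+1)$ and $1 \leq r \leq T$. Let $\mathcal{C}$ be a family of at most $r$ linear orders on a set $Z$ of at least $\Lambda^r$ letters, and let $u \neq u'$ be coordinates. One can assign rows of the form \eqref{rows} to $Z$, involving only $u$, $u'$ and new coordinates, such that for every order in $\mathcal{C}$ the product $Q$ of the projections, applied in that order, satisfies
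$$ Q_{u'u} \geq 1 - 2^r/L.$$
\end{lemma}

\begin{proof} We use induction on $r$. Unused letters are made idle, so we may assume $|Z| = \Lambda^r$. Suppose first that some $L+1$ letters appear in the same order in all members of $\mathcal{C}$, as is the case for $r=1$. Give them the rows \eqref{rows} with $\phi = j\pi/(2L)$, $j = 0, \dots, L$, in that order. They project the plane of $e_u, e_{u'}$ onto lines that turn from $e_u$ to $e_{u'}$, so
$$ Q_{u'u} = \cos^L\left(\frac{\pi}{2L}\right) \geq 1 - \frac{\pi^2}{8L} \geq 1 - \frac{2}{L}.$$

Suppose now that there are no such letters. Put $m = 2^T \Lambda^{r-1}$, so that $|Z| = 2Tm(L+1)$. Write $E_t^{\sigma}$ for the set of the first $t$ letters in the order $\sigma$, and fix $\sigma_1 \in \mathcal{C}$. We claim that $|E_t^{\sigma_1} \setminus E_t^{\sigma_2}| \geq m$ for some $t$ and some $\sigma_2 \in \mathcal{C}$. If not, cut each order into $L+1$ consecutive blocks of $2Tm$ letters. A letter in the $j$-th block of $\sigma_1$ but not in the $j$-th block of $\sigma$ lies in
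$$ \left(E^{\sigma_1}_{2Tmj} \setminus E^{\sigma}_{2Tmj}\right) \cup \left(E^{\sigma}_{2Tm(j-1)} \setminus E^{\sigma_1}_{2Tm(j-1)}\right),$$
a set of fewer than $2m$ letters. Thus for each $j$ some letter lies in the $j$-th block of every order. These $L+1$ letters always appear in the same order, a contradiction.

The set $E_t^{\sigma_1} \setminus E_t^{\sigma_2}$ precedes $E_t^{\sigma_2} \setminus E_t^{\sigma_1}$ in $\sigma_1$ and follows it in $\sigma_2$. Both sets have at least $m$ letters. Lemma 1, applied to the remaining orders, gives subsets $X$ and $Y$ of size $2\Lambda^{r-1}$ that are separated in all of $\mathcal{C}$. Let $\mathcal{C}_+$ consist of the orders with $X$ before $Y$ and $\mathcal{C}_-$ of the others. Both families are nonempty, so each has at most $r-1$ members.

Take two new coordinates $u_+, u_-$ and split $X$ and $Y$ into halves. We apply the induction hypothesis four times, each time with its own new coordinates:
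$$\begin{array}{ll}
\mbox{first half of } X: \ \mathcal{C}_+ \mbox{ from } u \mbox{ to } u_+, \qquad & \mbox{second half of } X: \ \mathcal{C}_- \mbox{ from } u_- \mbox{ to } u', \\
\mbox{first half of } Y: \ \mathcal{C}_+ \mbox{ from } u_+ \mbox{ to } u', & \mbox{second half of } Y: \ \mathcal{C}_- \mbox{ from } u \mbox{ to } u_-.
\end{array}$$
The two halves of $X$ involve disjoint sets of coordinates, so the way they interlace is irrelevant. The same holds for $Y$. For an order in $\mathcal{C}_+$, the product over $X$ therefore has $(u_+,u)$ entry at least $1 - 2^{r-1}/L$, and the subsequent product over $Y$ has $(u',u_+)$ entry at least $1 - 2^{r-1}/L$. We conclude by \eqref{path} and the inequality $ab \geq a + b - 1$ for $a,b \in [0,1]$. For $\mathcal{C}_-$ we argue in the same way through $u_-$.
\end{proof}

\subsection{Proof of the Proposition}
\begin{proof} \textit{The rows.} We take one coordinate for each coset in $\mathbb{F}_2^p/W$, and write $o$ for the coset $W$. All letters in $\mathcal{H}$ receive the row $e_o$. In case (b) we add two coordinates $g, z$ and give the special letters unit rows proportional to
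$$ a_\alpha \sim e_g - \theta e_z, \qquad a_\beta \sim e_g - \eta e_o \quad (\beta \in B), \qquad \theta^2 = \frac{n}{20k}, \quad \eta^2 = \frac{1}{T}.$$

Next we treat the groups. Let $f_j$ be the $j$-th unit vector of $\mathbb{F}_2^p$. As we read $v$, the coset of the position changes from some $u$ to $u + f_j$ during each pass of $Z_j$. If $f_j \in W$, the coset does not change and we make $Z_j$ idle. Otherwise the pairs $\{u, u+f_j\}$ are pairwise disjoint, and the passes of $Z_j$ use at most $T$ of them. Put $L = 2pT2^T$. Since $T \geq 4$, the number $\Lambda$ of Lemma 3 satisfies
$$ T\Lambda^T \leq (2\Lambda)^T \leq \left(16\, p\, T^2\, 4^T\right)^T \leq (16^Tp)^T.$$
We can therefore reserve $\Lambda^T$ letters of $Z_j$ for each pair $\{u,u'\}$ in use. Apply Lemma 3 with $r = T$ to these letters. The family $\mathcal{C}$ consists of the orders of the passes going from $u$ to $u'$ and the reversed orders of the passes going from $u'$ to $u$. Reversing an order transposes the product, so the lemma controls both directions.

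All remaining letters are made idle. The idle rows are orthogonal to all other rows, which gives the bound on $\|A\|^2$. Since the letters that are not rare are idle and $P_i^2 = P_i$, we may replace $w$ by $w'$ when computing entries of $Q_w$ in the coordinates above.

\textit{Following the position.} Consider a pass of $Z_j$ that changes the coset from $u$ to $u'$. Apart from idle letters it contains only letters of $Z_j$. Their spans are disjoint, so repetitions have no effect, and letters reserved for different pairs involve disjoint coordinates. The product over the pass thus has $(u',u)$ entry at least $1 - 2^T/L$. At an occurrence of a hidden letter the current coset $u$ differs from $o$, and the projection $I - e_oe_o^T$ has $(u,u)$ entry 1. At the special times and at the end of $v$ the coset is $o$. There are at most $pT$ passes, so the factors $1 - 2^T/L$ of all passes have product at least $1/2$.

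In case (a), inequality \eqref{path} now gives $(Q_w)_{ou} \geq 1/2$, where $u$ is the coset at the beginning of $v$.

In case (b), apply the projections of $w'$ one after the other to $e_z$, and let $y$ denote the current vector. Its entries are nonnegative. Only $\alpha$ changes $y_z$, and it replaces $y_z$ by $(y_z + \theta y_g)/(1+\theta^2)$. As $\alpha$ is rare, we always have
$$ y_z \geq (1+\theta^2)^{-10k/n} \geq e^{-1/2} \geq 1/2.$$
This is all we need to know about the part of $w'$ before $v$. Within $v$ we follow the quantity $U = y_o + \eta y_g$ and use three facts.
\begin{itemize}
\item The letter $\alpha$ does not change $y_o$, and afterwards $y_g = \theta y_z \geq \theta/2$.
\item A letter of $B$ does not change $U$, and afterwards $y_o = U/(1+\eta^2)$.
\item The stretch from one special time to the next, or from the last one to the end, does not change $y_g$. By \eqref{path} it multiplies $y_o$, and hence $U$, by at least the product of the factors of its passes.
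\end{itemize}
Let $Y_j$ be the value of $y_o$ at the $j$-th occurrence of $\alpha$ in $v$. Let $\lambda_j$ be the product of the factors of the passes between this occurrence and the next one, or the end of $v$ if $j = T$. Between consecutive occurrences of $\alpha$ there is a letter of $B$. Following $U$ up to the last such letter and $y_o$ afterwards, we find
$$ Y_{j+1} \geq \frac{\lambda_j}{1+\eta^2} \left(Y_j + \frac{\eta\theta}{2}\right) \qquad \mbox{for}~1 \leq j \leq T-1.$$
In the same way, the final value of $y_o$ is at least $\lambda_T Y_T/(1+\eta^2)$. Using $\lambda_1 \cdots \lambda_T \geq 1/2$ and $(1+\eta^2)^T \leq e$, we obtain
$$ (Q_w)_{oz} \geq \frac{(T-1)\eta\theta}{4e} \geq \frac{3\sqrt{T}}{16e} \sqrt{\frac{n}{20k}} \geq \frac{1}{100}\sqrt{\frac{nT}{k}}.$$
In both cases $AQ_w$ contains the row $e_o^TQ_w$ at least $|\mathcal{H}|$ times, and the lower bound follows.
\end{proof}

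\subsection{Proof of Theorem 1}
\begin{proof} Let $T = \lfloor c_1 (\log n)^{1/3} \rfloor$ with a small constant $c_1>0$, let $n$ be large, and put
$$ p = 2T, \qquad q = (16^Tp)^T, \qquad N = (p+1)^{T+2} q = 2^{O(T^2)}.$$
Removing the special times leaves at most $T^2+1$ intervals, and each letter meets at most $T$ of them. There are at least $n/2$ rare, nonspecial letters. Some set $Z$ of them, with
$$ |Z| \geq \frac{n}{2(T^2+2)^T} \geq 3N (3TN)^T,$$
meets exactly the same intervals. The second inequality only requires $n \geq 2^{O(T^3)}$, which holds if $c_1$ is small. We keep these intervals. Each of them contains every letter of $Z$, and together they contain all occurrences of these letters in $v$.

If some cut of one of the intervals is straddled by more than $|Z|/(3TN)$ letters of $Z$, we make the cut and replace $Z$ by the straddling letters. This preserves both properties and increases the number of intervals. There can be at most $T$ intervals, since no letter occurs more than $T$ times. The process therefore stops after at most $T$ cuts, with $|Z| \geq 3N$. Lemma 2 then gives $N$ letters whose spans are disjoint in each interval, so that each interval orders them linearly.

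By Lemma 1, these letters contain $p+1$ disjoint sets of size $(p+1)q$ that are separated in all the orders. At most $2T = p$ of the sets come first or last in some interval. Let $\mathcal{H}$ be one that never does, and let $Z_1, \dots, Z_p$ be subsets of size $q$ of the others. In each interval, let the pass of $Z_j$ reach from the first to the last occurrence of a letter of $Z_j$. This is a frame.

Every interval contains one pass of each group and no special time. The special times thus have position $(0,\dots,0)$ or $(1, \dots, 1)$, and $W$ contains no other vector. An occurrence of a letter of $\mathcal{H}$ lies outside the passes, and within its interval at least one pass precedes it and at least one follows it. Its position is therefore not a constant vector, so the letters of $\mathcal{H}$ are hidden. Since $T + pq \leq |\mathcal{H}|$, the Proposition gives $\|A\|^2 \leq 2|\mathcal{H}|$ and
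$$ \|AQ_w\|^2 \geq \frac{10^{-4}}{2} \min\left\{1, \frac{nT}{k}\right\} \|A\|^2.$$
We make $A$ square and invertible as in \S 1.3.
\end{proof}

\subsection{Proof of Theorem 2}
\begin{proof} We first find a range of scales in which the occurrences of most letters do not split up, by the pigeonhole argument familiar from regularity lemmas. Let
$$T = \left\lfloor \frac{c_2 \log\log n}{\log\log\log n} \right\rfloor, \qquad M_0 = 2^T, \qquad M_{j+1} = M_j^{12T}.$$
If $c_2>0$ is small and $n$ is large, then $T$ is large and $M_{10T} \leq n$. The word $v$ has length at most $Tn$, and we identify the time $t$ with the point $t/(Tn) \in (0,1]$. When $(0,1]$ is divided into $R \leq n$ equal intervals, each contains at most $2Tn/R$ times.

For a given letter, the number of intervals it meets in the division into $M_j$ parts is nondecreasing in $j$ and at most $T$. Hence there is a $j<10T$ for which this number is the same for $M_j$ and $M_{j+1}$, except for at most $n/10$ letters. Put $M = M_j \geq 2^T$. We call the intervals of the nested divisions into $M$, $M^2$, $M^4$ and $M^{12T}$ parts \emph{blocks}, \emph{windows}, \emph{slots} and \emph{atoms}, respectively. A letter is \emph{good} if it is rare and meets at most one atom in each block. At least $8n/10$ letters are good.

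The \emph{type} of a letter is the set of slots it meets. There are at most $(M^4+1)^T \leq M^{5T}$ types. A type is \emph{popular} if at least $n/(10M^{5T})$ good letters have it. At least $7n/10$ letters are good and of popular type.

\textit{The frame.} We go through the windows one at a time. For each window we select, if possible, a popular type that
\begin{itemize}
\item has a slot in this window,
\item has no slot containing a special time, and
\item shares no slot with a type selected earlier.
\end{itemize}
This produces $p \leq M^2$ types, whose slots we call \emph{selected}. Let $Z$ be the set of good letters of one selected type, and put $N = M^{6T} \geq (16^Tp)^T$. All letters of $Z$ that straddle a given cut of a slot occur in one and the same atom. Their number is therefore at most
$$ \frac{2Tn}{M^{12T}} \leq \frac{n}{30\, T M^{11T}} \leq \frac{|Z|}{3TN}.$$
We also have $|Z| \geq 3N$, because $n \geq M^{12T}$. Lemma 2 gives a group of $N$ letters of this type with disjoint spans in each of its slots. These groups, with their slots as passes, form a frame. Each group has at most one pass in each block, because its letters are good.

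\textit{The hidden letters.} Let $\mathcal{H}_0$ be the set of good letters of popular type that meet no selected slot and no slot containing a special time. Then
$$ |\mathcal{H}_0| \geq \frac{7n}{10} - (TM^2 + T^2) \frac{2Tn}{M^4} \geq \frac{6n}{10}.$$
If a letter of $\mathcal{H}_0$ occurs in a window, then its type was eligible when that window was considered. The window therefore contains a selected slot.

The selected slots in a block divide the rest of it into intervals, on each of which the position is constant. Consecutive positions differ by a unit vector of $\mathbb{F}_2^p$, and these unit vectors are distinct because the passes belong to distinct groups. The positions within a block are thus affinely independent. As $\dim W \leq T^2$, at most $T^2+1$ of them lie in $W$. Each of the corresponding intervals meets at most two windows that contain a selected slot. The number of letters of $\mathcal{H}_0$ that are not hidden is consequently at most
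$$ M \cdot (T^2+1) \cdot 2 \cdot \frac{2Tn}{M^2} \leq \frac{n}{10}.$$
At least $n/2$ letters are hidden. Since $\|A\|_F^2 = n$, the Proposition gives
$$ \|AQ_w\|^2 \geq \frac{10^{-4}}{2} \min\left\{1, \frac{nT}{k}\right\} \|A\|_F^2,$$
and we conclude as in \S 1.3.
\end{proof}

\subsection{Proof of Theorem 3}
\begin{proof} Place the letters at the leaves of a rooted tree, all at depth $h$, in which a node at depth $l-1$ has at most $d_l$ children. The word of a leaf is its letter. The word of a node whose children have the words $w_1, \dots, w_d$ is
$$ w_1 w_2 \dots w_d\, w_d \dots w_2 w_1.$$
The word of the root has length $2^hn$. By induction, the product $S_\nu$ of the projections in the word of a node $\nu$ is symmetric with spectrum in $[0,1]$. Since $(1-s)^2 \leq 1-s^2$ on this interval,
\begin{equation} \label{firm}
 \|y - S_\nu y\|^2 \leq \|y\|^2 - \|S_\nu y\|^2.
\end{equation}
Let $A_\nu$ consist of the rows below $\nu$. We claim that for all $y$
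\begin{equation} \label{mid}
 \left\| A_\nu \frac{y + S_\nu y}{2} \right\|^2 \leq \gamma_\nu^2 \left(\|y\|^2 - \|S_\nu y\|^2\right),
\end{equation}
where $\gamma_\nu = \|a_i\|/2$ at the leaf $i$, and
$$\gamma_\nu = \frac{\gamma' + \sqrt{d}\, \|A_\nu\|}{\sqrt{2}}$$
at a node with $d$ children whose largest constant is $\gamma'$.

At a leaf \eqref{mid} is an identity. At an inner node, let $y = y_0, y_1, \dots, y_{2d} = S_\nu y$ be the vectors obtained by applying the words of the children in turn. Put
$$ \mu_s = \frac{y_{s-1}+y_s}{2}, \qquad D_s = \|y_{s-1}\|^2 - \|y_s\|^2, \qquad D = \sum_{s=1}^{2d} D_s = \|y\|^2 - \|S_\nu y\|^2.$$
The child $j$, with rows $A_j$, acts in steps $j$ and $j' = 2d+1-j$. We can write
$$ \frac{y_0 + y_{2d}}{2} = \frac{\mu_j + \mu_{j'}}{2} + \sum_{s=1}^{2d} c_{js}(y_s - y_{s-1}) \qquad \mbox{with}~ |c_{js}| \leq \frac12.$$
Apply $A_j$ and stack the results over $j$. By \eqref{mid} for the children, the first terms form a vector of squared length at most $\sum_j \gamma'^2 (D_j + D_{j'})/2 = \gamma'^2 D/2$. By \eqref{firm}, the second terms form a vector of length at most
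$$ \frac12 \sum_{s=1}^{2d} \|A_\nu (y_s - y_{s-1})\| \leq \frac{\|A_\nu\|}{2} \sum_{s=1}^{2d} \sqrt{D_s} \leq \|A_\nu\| \sqrt{dD/2}.$$
This proves \eqref{mid}. Unrolling the recursion, the constant at the root satisfies
$$ \gamma \leq 2^{-h/2} \max_i \|a_i\| + \sum_{l=1}^h 2^{-l/2} \sqrt{d_l} \max_{\mathrm{depth}(\nu) = l-1} \|A_\nu\|.$$

Let $S$ be the product at the root and $r \geq 0$ an integer. We apply \eqref{mid} to $2(I+S)^{-1}S^r y$ and use that $4s^{2r}(1-s^2)/(1+s)^2 \leq 4/(r+1)$ on $[0,1]$. This gives
$$\|AS^r\|^2 \leq \frac{4\gamma^2}{r+1}.$$
If $\gamma \leq \Gamma \|A\|$ for all $A$, then $\lfloor 4\Gamma^2/\varepsilon^2 \rfloor$ repetitions of the word suffice, and so $K(n,\varepsilon) \leq 4\Gamma^2 2^h n/\varepsilon^2$. The same holds for $K_F$ if $\gamma \leq \Gamma \|A\|_F$ for all $A$ with unit rows.

For $K$ we take $d_l = 2^l$ and $h = \lceil \sqrt{2\log_2 n}\, \rceil$. There is room for $2^{h(h+1)/2} \geq n$ leaves, and $\Gamma = h+1$ is admissible.

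For $K_F$ we take $d_1 = 2$ and $d_l = d_1 \cdots d_{l-1}$ for $l \geq 2$, so that $d_1 \cdots d_l = 2^{2^{l-1}}$. Let $h$ be minimal with $d_1 \cdots d_h \geq n$. Then $2^h \leq 4\log_2 n$. Divide the letters as evenly as possible at every node, discarding empty children. For $2 \leq l \leq h$, a node at depth $l-1$ has at most $\lceil n/d_l \rceil \leq 2n/d_l$ rows below it. With unit rows we thus have $d_l \|A_\nu\|^2 \leq 2n$, and this also holds for $l=1$. Therefore
$$ \gamma \leq 1 + \sqrt{2n} \sum_{l \geq 1} 2^{-l/2} \leq 5\|A\|_F,$$
and $K_F(n,\varepsilon) \leq 400\, n \log_2 n/\varepsilon^2$.
\end{proof}

\end{document}
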